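# GENERIC ABSENCE OF JUMPS IN OPTIMAL IMPULSIVE CONTROL PROBLEMS WITH MERELY CONTINUOUS TIME DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle for the system $dx=f\,dt+g(t,x)\mu(dt)$, driven by a nonnegative scalar measure, is known to hold when $g$ is continuous in time and Lipschitz in the state. We ask what the optimal measures look like for a typical coefficient $g$ of this class. The drift is measurable in time, with constant Lipschitz and growth bounds, and we consider local minimizers whose endpoints are not already stationary for the cost on the constraint set. For a Baire generic $g$, every such minimizer has a continuous state trajectory, and the support of its measure has Hausdorff dimension zero. This holds simultaneously for all such drifts, all locally Lipschitz costs, and all closed endpoint constraints. When a smooth coefficient is perturbed by a Brownian path with at least two components, atoms are almost surely excluded under a Lie bracket condition, which is generic away from the zeros of $g$. The support then has dimension zero under a spanning condition.

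**Key words.** impulsive control, genericity, singular continuous measures, Brownian cone points, local controllability

**AMS subject classifications.** 49N25, 49N60, 54E52, 60J65

## 1. Introduction

This paper concerns the structure of the measures which solve the problem

$$
(P)\quad\begin{cases}\text{Minimize } h(x(0),x(1))\\ \text{subject to } dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t))\,\mu(dt),\quad t\in[0,1],\\ (x(0),x(1))\in C,\qquad u(t)\in U_t\ \text{a.e.},\qquad \mu\ge0 .\end{cases}
$$

The state lies in $\mathbb R^n$ and $\mu$ is a finite Borel measure. Trajectories are robust solutions in the sense of [7], [18]: at an atom $t$, the state follows the flow of $g(t,\cdot)$ for the duration $\mu(\{t\})$.

Silva and Vinter [18] proved a maximum principle for (P) in which $g$ may depend on the state and need only be continuous in time. Much of their analysis deals with what happens during a jump. It is natural to ask whether, for a typical $g$ of this class, optimal trajectories jump at all.

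One might expect that they do little else. A typical continuous function has sharp peaks, and it seems best to spend mass at the peaks. The answer is nevertheless negative. We assume that $f$ has constant Lipschitz and growth bounds, and we set aside minimizers for which the maximum principle holds with zero costate. Then, for a residual set of coefficients $g$, no local minimizer has a jump, and every locally optimal measure has a support of Hausdorff dimension zero (Theorem 4.2). If the measure is nonzero and the trajectory avoids the zeros of $g$, the measure is thus singular continuous and lives on a Cantor set.

Behind this lies a result for coefficients $g=g_0(t,x)+G(t,x)w(t)$, in which $g_0$ and $G$ are smooth and $w$ is a Brownian path in $\mathbb R^d$, $d\ge2$ (Theorem 4.1). The path is known in advance, so the problem remains deterministic. Outside a single null set of paths, an atom can occur only where a certain rank condition on Lie brackets fails. The informal explanation is that the state moves during an impulse, so different portions of the impulse prefer different peaks of $w$. Both state dependence and roughness in time are needed, as examples show.

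Earlier work points in other directions. For linear minimum fuel problems, Neustadt [16] showed that finitely many impulses suffice. The nonlinear theory provides first order conditions [10], [13], [18] and, for more regular data, conditions involving Lie brackets [2], [15]. These results describe optimal jumps, and the singular continuous part is sometimes assumed to vanish [17]. Genericity theorems in control theory, such as [3], [5], concern smooth vector fields. We have not found a description of the optimal measures for typical continuous data.

We use several existing ideas. Variations with vanishing moments, combined with Brouwer's theorem, are familiar from high order maximum principles [12]. Our covering arguments follow those for Brownian cone points [9], [14]. The smoothness of the convex hull of a planar Brownian path [6], and of the graph of a typical continuous function [4], are related phenomena. That a rough signal can create controllability was observed in [8] (see also [1]), for controls which multiply the differential of the signal.

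The main difficulty comes from the endpoint constraints. The pieces of an impulse must be applied in chronological order, so the variations obtained by splitting it need not form a convex set. We therefore prove directly that splitting gives local controllability. This requires information about $w$ at every instant, including exceptional ones such as local maxima. The instants near which $w$ stays in half-spaces are exactly critical for a covering argument. We show that forbidding one further pattern makes them subcritical, so that the pattern must occur.

The following notation is used. The limiting subdifferential and normal cone are $\partial h$ and $N_C$. The flow of a vector field $X$ is $e^{\sigma X}$, and $\operatorname{ad}_XY=DY\,X-DX\,Y$. Distances between nonnegative measures refer to the bounded Lipschitz metric, which induces the weak\* topology. For a path $w$,
$$\omega(t,t'):=\max\{|w(\tau)-w(t)|:\ \tau\text{ between }t\text{ and }t'\}.$$

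## 2. Reparameterized trajectories and costates

We work under the following hypotheses.

**(H1)** $U$ is a Borel set with sections $U_t$, and $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B$ measurable. For some constant $K_f$ and all $(t,u)\in U$, the map $f(t,\cdot,u)$ is $K_f$-Lipschitz and $|f(t,0,u)|\le K_f$.

**(H2)** $h$ is locally Lipschitz and $C$ is closed.

**(H3)** $g$ is continuous, and for some constant $K$ every $g(t,\cdot)$ is $K$-Lipschitz.

The conventional control will never be varied. We put $F(t,x)=f(t,x,u(t))$ and call $(F,g)$ a *system*.

Let $(\theta,\gamma):[0,1]\to\mathbb R^2$ be the graph completion of $\mu$. This is the graph of the distribution function of $\mu$, with its jumps filled in, parameterized so that $\dot\theta+\dot\gamma=1+\mu([0,1])$. Let $y$ solve

$$\dot y=F(\theta,y)\dot\theta+g(\theta,y)\dot\gamma,\qquad y(0)=x(0).\tag{2.1}$$

We denote by $x(t^-)$ and $x(t^+)$ the values of $y$ at the two ends of the interval $\theta^{-1}(t)$. The robust solution is $x(t)=x(t^+)$ for $t>0$ [18, Proposition 3.1]. If $\mu_j\to\mu$ weakly\*, the graph completions converge uniformly and their derivatives converge weakly in $L^1$ [18, Proposition 2.1].

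We write $(F_j,g_j)\to(F,g)$ if the constants $K_f,K$ can be taken independent of $j$, if $g_j\to g$ locally uniformly, and if $\int_0^tF_j(\tau,x)d\tau\to\int_0^tF(\tau,x)d\tau$ for all $(t,x)$. Any sequence of drifts with a common $K_f$ has a subsequence converging in this sense: take weak\* limits in $L^\infty$ for rational $x$, and extend by the Lipschitz property.

**Lemma 2.1.** *If $(F_j,g_j)\to(F,g)$, $\mu_j\to\mu$ weakly\*, and $x_j(0)\to x(0)$, then the solutions $y_j$ of (2.1) converge uniformly to $y$.*

*Proof.* By Gronwall's lemma, it suffices to show that
$$\int_0^s\big[F_j(\theta_j,y)\dot\theta_j+g_j(\theta_j,y)\dot\gamma_j\big]\longrightarrow\int_0^s\big[F(\theta,y)\dot\theta+g(\theta,y)\dot\gamma\big]$$
uniformly in $s$. These functions are equi-Lipschitz, so pointwise convergence is enough. For the second term, $g_j(\theta_j,y)$ converges uniformly and $\dot\gamma_j$ weakly. For the first, approximate $y$ uniformly by step functions and use
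$$\int_{s'}^{s''}F_j(\theta_j,x)\dot\theta_j\,ds=\int_{\theta_j(s')}^{\theta_j(s'')}F_j(\tau,x)\,d\tau.\qquad\square$$

A feasible process $(\bar x,\bar u,\bar\mu)$ is a *local minimizer*, of radius $\varepsilon>0$, if it is optimal among feasible processes $(x,\bar u,\mu)$ with $x(0)$ and $\mu$ at distance less than $\varepsilon$ from $\bar x(0)$ and $\bar\mu$. It is *nontrivial* if

$$0\notin\partial h(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)).\tag{2.2}$$

This is automatic when, for instance, the cost is a final coordinate on which $C$ imposes no restriction. By Fermat's rule, (2.2) implies that $C$ contains points of strictly lower cost arbitrarily near $(\bar x(0),\bar x(1))$.

We need the following part of the maximum principle of Silva and Vinter.

**Proposition 2.1.** *Assume (H1)–(H3). For a nontrivial local minimizer there is a nowhere vanishing Lipschitz function $q$ with*
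$$\dot q=-qA_1\dot\theta-qA_2\dot\gamma,$$
*where $A_1,A_2$ are bounded matrix functions, such that the associated costate $p$ satisfies*

$$p(t)\cdot g(t,\bar x(t))\le0\ \text{ on }(0,1),\qquad\text{with equality }\bar\mu\text{-a.e.}\tag{2.3}$$

*Here $p$ is obtained from $q$ as $\bar x$ is from $y$. If $g_x$ exists and is continuous, then $A_2=g_x(\theta,y)$.*

*Proof.* A basic weak\* neighborhood of $\bar\mu$ is defined by finitely many integrals $\int\varphi_i\,d\mu$. Adjoin states with $dz_i=\varphi_i\,d\mu$ and $z_i(0)=0$, and confine $z(1)$ and $x(0)$ to small closed balls about their reference values. The process becomes a global minimizer, and [18, Theorem 4.2] applies. The costates of the $z_i$ are constant, and they vanish because the constraint on $z(1)$ is inactive. If $q$ had a zero it would vanish identically, and the transversality condition would contradict (2.2). $\square$

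## 3. Splitting an impulse

In this section $g$ has a special form, which implies (H3).

**(H4)** $g(t,x)=g_0(t,x)+G(t,x)w(t)$, where $w:[0,1]\to\mathbb R^d$ is continuous and $d\ge2$. The maps $g_0$ and $G$ are $C^\infty$, with bounded first derivatives in $x$.

Fix $t$, put $X=g(t,\cdot)$, and write $Gv$ for the field $G(t,\cdot)v$. The *rank condition* holds at $(t,x)$ if, **for every hyperplane** $V\subset\mathbb R^d$ through the origin,

$$\operatorname{span}\{X(x),\ \operatorname{ad}_X^j(Gv)(x):\ j\ge0,\ v\in V\}=\mathbb R^n.\tag{3.1}$$

We next formulate the property required of $w$. A *word* is a finite sequence $\mathbf z=(z_1,\dots,z_L)$ of *letters* in $\mathbb R^d$. For nodes $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_L)$ with $0=\sigma_0<\sigma_1<\dots<\sigma_L$, define the moments
$$P_j^{\mathbf z}(\boldsymbol\sigma)=\sum_{i=1}^L(\sigma_i^j-\sigma_{i-1}^j)z_i.$$
The word is *$J$-balanced in a subspace $V$* if its letters lie in $V$ and the map $(P_1^{\mathbf z},\dots,P_J^{\mathbf z})$ has a regular zero, that is, a zero at which its derivative is onto $V^J$. Orthogonal maps and dilations carry balanced words to balanced words. A word in $V$ whose convex hull is a neighborhood of $0$ in $V$ is $1$-balanced in $V$.

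**Lemma 3.1.** *Let $\mathbf z^1,\mathbf z^2,\dots$ belong to a compact set of words of equal length, all $1$-balanced in $V$. Let $\kappa_i>0$ and $\kappa_i\to0$. For every $J$ there are $i_1<\dots<i_J$ such that the concatenation of $\kappa_{i_1}\mathbf z^{i_1},\dots,\kappa_{i_J}\mathbf z^{i_J}$ is $J$-balanced in $V$.*

*Proof.* We may assume that $\mathbf z^i\to\mathbf z$. The case $J=1$ is clear. Suppose that $\mathbf a$, of length $L$, is $J$-balanced. Append $\kappa_i\mathbf z^i$ to it, and use nodes $(\delta\boldsymbol\sigma,\boldsymbol\sigma')$, where $\delta^{J+1/2}=\kappa_i$. The new moments are
$$\tilde P_j=\delta^jP^{\mathbf a}_j(\boldsymbol\sigma)+\kappa_i\big(P_j^{\mathbf z^i}(\boldsymbol\sigma')-\delta^j\sigma_L^jz^i_1\big).$$
As $i\to\infty$ we have, locally in $C^1$,
$$\big(\delta^{-1}\tilde P_1,\dots,\delta^{-J}\tilde P_J,\kappa_i^{-1}\tilde P_{J+1}\big)\to\big(P_1^{\mathbf a}(\boldsymbol\sigma),\dots,P_J^{\mathbf a}(\boldsymbol\sigma),P^{\mathbf z}_{J+1}(\boldsymbol\sigma')\big).$$
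The map $P^{\mathbf z}_{J+1}$ is $P_1^{\mathbf z}$ evaluated at the $(J+1)$th powers of the nodes. Hence the limit has a regular zero, and regular zeros survive small $C^1$ perturbations. $\square$

A word $\mathbf z$ is *tangent to $w$ at $t$ from the left* if there are positive numbers $\rho_k\to0$ and times $t_1^k\le\dots\le t_L^k\le t$ in $[0,1]$ such that

$$\frac{w(t_i^k)-w(t)}{\rho_k}\to z_i,\qquad\omega(t,t_1^k)\le\rho_k,\qquad\frac{|t_1^k-t|}{\rho_k}\to0.\tag{3.2}$$

Tangency from the right is defined in the same way, with $t_1^k\ge\dots\ge t_L^k\ge t$. By a diagonal argument, the words of a given length which are tangent at $t$ from a given side form a closed set.

**Definition 3.1.** The path $w$ is *rich* if, for every $t\in[0,1]$ and every $J$, some word tangent to $w$ at $t$, from one side or the other, is $J$-balanced in a subspace of codimension at most one.

**Proposition 3.1.** *Assume (H1) and (H4), with $w$ rich. Let $\bar x$ be a trajectory of $(F,g)$ driven by $\bar\mu$. Suppose that $t_0$ is an atom of $\bar\mu$, and that the rank condition holds at $(t_0,\bar x(t_0^-))$ and $(t_0,\bar x(t_0^+))$. Let $\varepsilon>0$, and let*
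$$(F_j,g_j)\to(F,g),\qquad(a_j,b_j)\to(\bar x(0),\bar x(1)).$$
*Then, for all large $j$, some measure within $\varepsilon$ of $\bar\mu$ steers the system $(F_j,g_j)$ from $a_j$ to $b_j$.*

The $g_j$ need only satisfy (H3).

*Proof.* The set of hyperplanes is compact. Hence there is a $J$ such that brackets of order less than $J$ suffice in (3.1), at both points and for all $V$. Take a word $\mathbf z$ tangent at $t_0$ and $J$-balanced in a subspace $V$ of codimension at most one.

Reversing $t$ and $s$ in (2.1) changes the signs of the vector fields, exchanges the endpoints, and preserves the hypotheses. We may therefore assume that $\mathbf z$ is tangent from the left. Put $X=g(t_0,\cdot)$, $x_*=\bar x(t_0^-)$, and $m=\bar\mu(\{t_0\})$.

*Step 1.* Define
$$M(\sigma,x)=De^{-\sigma X}(e^{\sigma X}x)\,G(t_0,e^{\sigma X}x),$$
$$\Phi(\lambda,\boldsymbol\sigma)=\lambda X(x_*)+\sum_i\int_{\sigma_{i-1}}^{\sigma_i}M(\sigma,x_*)z_i\,d\sigma.$$
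Since $\partial_\sigma^jM(0,x)v=\operatorname{ad}_X^j(Gv)(x)$, Taylor's formula gives
$$\Phi(\lambda,\boldsymbol\sigma)=\lambda X(x_*)+\sum_{j=1}^J\frac1{j!}\operatorname{ad}_X^{j-1}\big(GP_j^{\mathbf z}(\boldsymbol\sigma)\big)(x_*)+O(\sigma_L^{J+1}).$$
By (3.1), each $v\in\mathbb R^n$ can be written as
$$v=\lambda(v)X(x_*)+\sum_{j=1}^J\frac1{j!}\operatorname{ad}_X^{j-1}(Gv_j)(x_*),$$
with $\lambda(v)\in\mathbb R$ and $v_j\in V$ linear in $v$.

The moment map has a continuous, bounded right inverse $\Sigma$ near $0\in V^J$. For a small constant $c$, any $\delta\in(0,1)$, and $|v|\le r:=c\delta^J$, set
$$\boldsymbol\sigma(v)=\delta\,\Sigma(\delta^{-1}v_1,\dots,\delta^{-J}v_J).$$
Then $P_j^{\mathbf z}(\boldsymbol\sigma(v))=v_j$, and the Taylor remainder is $O(\delta^{J+1})$. Fix $\delta$ so small that

$$\sigma_L(v)<m/2\quad\text{and}\quad|\Phi(\lambda(v),\boldsymbol\sigma(v))-v|\le r/4\qquad\text{for }|v|\le r.\tag{3.3}$$

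*Step 2.* With $t_i^k$ and $\rho_k$ as in (3.2), put
$$I_k=[t_1^k,t_0],\qquad m_k=\bar\mu(I_k),\qquad x_k=\bar x((t_1^k)^-).$$
Then $m_k\to m$ and $x_k\to x_*$.

Let $\nu$ be any measure on $I_k$, of mass $m'\le m+1$, and suppose that it steers $(F,g)$ across $I_k$ from $x_k$ to $x'$. Let $\tau(\sigma)$ be the time at which $\nu$ has spent the mass $\sigma$. We claim that, uniformly in $\nu$,

$$e^{-m'X}x'=x_k+\int_0^{m'}M(\sigma,x_*)\,[w(\tau(\sigma))-w(t_0)]\,d\sigma+o(\rho_k).\tag{3.4}$$

Indeed, count $\gamma$ from the beginning of $I_k$ and put $\zeta=e^{-\gamma X}y$. By (2.1),
$$
\begin{aligned}\dot\zeta&=De^{-\gamma X}(y)\big[F(\theta,y)\dot\theta+(g(\theta,y)-X(y))\dot\gamma\big]\\&=M(\gamma,\zeta)[w(\theta)-w(t_0)]\dot\gamma+O(|I_k|)\dot\gamma+O(1)\dot\theta.\end{aligned}
$$
By (3.2), the last two terms have integral $o(\rho_k)$, and $\zeta=x_k+O(\rho_k)$. This proves (3.4).

For $\nu=\bar\mu|_{I_k}$ we have $\tau(\sigma)=t_0$ when $\sigma>m_k-m$. Thus
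$$e^{-m_kX}\bar x(t_0^+)=x_k+o(\rho_k).$$
Now let $\mu^v$ agree with $\bar\mu$ outside $I_k$, and on $I_k$ let it equal
$$\sum_i(\sigma_i(v)-\sigma_{i-1}(v))\,\delta_{t_i^k}+\big(m_k+\rho_k\lambda(v)-\sigma_L(v)\big)\,\delta_{t_0}.$$
For large $k$ this measure is nonnegative. It depends continuously on $v$, and it tends to $\bar\mu$ as $k\to\infty$, uniformly in $v$. Let $x^v$ be its trajectory from $\bar x(0)$. Applying (3.4), and then the map $e^{\rho_k\lambda(v)X}$, we obtain

$$\rho_k^{-1}\big[e^{-m_kX}x^v(t_0^+)-e^{-m_kX}\bar x(t_0^+)\big]\to\Phi(\lambda(v),\boldsymbol\sigma(v))\tag{3.5}$$

uniformly for $|v|\le r$.

*Step 3.* Fix $k$ so large that every $\mu^v$ is within $\varepsilon$ of $\bar\mu$ and the error in (3.5) is at most $r/4$. The evolution under $\bar\mu$ on $(t_0,1]$ is a homeomorphism $\Pi$ of $\mathbb R^n$. Define
$$\Lambda(b)=\rho_k^{-1}\big[e^{-m_kX}\Pi^{-1}(b)-e^{-m_kX}\bar x(t_0^+)\big].$$
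This is a homeomorphism, with $\Lambda(\bar x(1))=0$ and $|\Lambda(x^v(1))-v|\le r/2$.

Let $E_j(v)$ be the final state of $(F_j,g_j)$, started at $a_j$ and driven by $\mu^v$. By Lemma 2.1, $E_j$ is continuous and $E_j(v)\to x^v(1)$ uniformly. For large $j$, the map
$$v\mapsto v-\Lambda(E_j(v))+\Lambda(b_j)$$
therefore sends the ball $|v|\le r$ into itself. By Brouwer's theorem it has a fixed point, and there $E_j(v)=b_j$. $\square$

## 4. The structure of minimizers

**Theorem 4.1.** *For each $d\ge2$ there is a set $\mathcal W$ of paths in $\mathbb R^d$, of Wiener measure one, with the following property. Let the data satisfy (H1), (H2), and (H4), with $w\in\mathcal W$. Let $(\bar x,\bar u,\bar\mu)$ be a nontrivial local minimizer, and let $p$ be a costate as in Proposition 2.1.*

(i) *If $t$ is an atom of $\bar\mu$, the rank condition fails at $(t,\bar x(t^-))$ or at $(t,\bar x(t^+))$.*

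(ii) *The set $\{t\in\operatorname{supp}\bar\mu:\ p(t)G(t,\bar x(t))\neq0\}$ has Hausdorff dimension zero. If $g_0$ and the columns of $G$ span $\mathbb R^n$ at every point, then $\operatorname{supp}\bar\mu$ has Hausdorff dimension zero.*

*In particular, if the rank condition and the spanning condition hold everywhere, then $\bar\mu$ is either zero or a nonatomic measure whose support is a Cantor set of dimension zero.*

For $K>0$, let $\mathcal G$ be the set of all $g$ satisfying (H3) with constant $K$. With the topology of locally uniform convergence, it is completely metrizable.

**Theorem 4.2.** *There is a residual set $\mathcal G_0\subset\mathcal G$ with the following property. For every $g\in\mathcal G_0$, all data $(f,U,h,C)$ satisfying (H1) and (H2), and every nontrivial local minimizer $(\bar x,\bar u,\bar\mu)$:*

(i) *$\bar x$ is continuous on $[0,1]$, so that an atom $t$ of $\bar\mu$ can occur only if $g(t,\bar x(t))=0$;*

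(ii) *$\operatorname{supp}\bar\mu$ has Hausdorff dimension zero.*

The theorems are proved in sections 5 and 6. We first show that the rank condition is a mild one, even when $d=2$.

**Proposition 4.1.** *In each of the following cases, for every path $w$, the rank condition holds wherever $g(t,x)\ne0$, even with $X(x)$ omitted from (3.1).*

(a) *$w=(A,b)$ takes values in $\mathbb R^{n\times n}\times\mathbb R^n$, and $G(t,x)w=\epsilon(Ax+b)$ with $\epsilon\ne0$.*

(b) *$d\ge2$, and $(g_0,G)$ belongs to a certain residual set for the Whitney $C^\infty$ topology.*

*Proof.* (a) Let $\pi\neq0$ be a covector. Since $X(x)\ne0$, the vectors $Y(x)$ and $DY\,X(x)$ can be prescribed independently for an affine field $Y$. The functionals $\pi\cdot Y(x)$ and $\pi\cdot\operatorname{ad}_XY(x)$ are therefore linearly independent, and they cannot both vanish on a hyperplane.

(b) We count codimensions, as in [3]. Consider $N$-jets of $(g_0,G)$ at a point. For fixed $z\in\mathbb R^d$ and a fixed unit vector $v$, the jets of $X=g_0+Gz$ and $Y=Gv$ are independent linear coordinates. Where $X\ne0$, the matrix with columns $\operatorname{ad}_X^jY$, $0\le j\le N$, is a surjective linear function of the jet of $Y$, as is seen by straightening $X$. It thus has rank less than $n$ on a set of codimension $N+2-n$.

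The union of these sets over $(z,v)$ is semialgebraic, of codimension at least $N+3-n-2d$. For $N=2n+2d$ this exceeds $n+1$, the dimension of $(t,x)$-space. By Thom's jet transversality theorem [11, Chapter 3], the jets of a residual set of pairs avoid this union. Finally, every hyperplane contains a unit vector $v$, because $d\ge2$. $\square$

A nonconstant integral curve contains no zero of its field. Hence, under the hypotheses of Theorem 4.1, every nontrivial local minimizer has a continuous trajectory in cases (a) and (b).

**Example 4.1.** Minimize $x_2(1)$ subject to $x(0)=0$ and $x_1(1)=1$, with $f=0$, $\kappa\ge0$, and
$$g(t,x)=\big(1,\ \kappa t+w_1(t)\cos x_1+w_2(t)\sin x_1\big).$$
The feasible measures are the probability measures, and minimizers exist by Lemma 2.1. If $\tau$ is the quantile function of $\mu$, the cost is
$$\int_0^1\big[\kappa\tau(\sigma)+w_1(\tau(\sigma))\cos\sigma+w_2(\tau(\sigma))\sin\sigma\big]\,d\sigma.$$
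Both conditions of Theorem 4.1 hold everywhere. For $w\in\mathcal W$, every optimal measure is therefore singular continuous. Each of the following changes makes a single impulse optimal.

- *A Lipschitz path.* If $w$ has Lipschitz constant less than $\kappa$, the minimizer is $\delta_0$.
- *One component.* If $\kappa=0$ and $w_2$ is deleted, an impulse at a minimum point of $w_1$ is optimal.
- *No state dependence.* The same impulse is optimal for $g=(1,w_1(t),w_2(t))$ in $\mathbb R^3$. Here (3.1) holds for $V=\mathbb R^2$, so the use of hyperplanes is essential.
- *Integrable drift bounds.* The drift $(0,\,ct^{-2/3}(1-x_1))$ adds $3c\int_0^1\tau(\sigma)^{1/3}d\sigma$ to the cost. By Hölder continuity of Brownian paths, $\delta_0$ is optimal for large $c$. Thus the constant $K_f$ in Theorem 4.1 cannot be replaced by an arbitrary integrable function.

**Example 4.2.** Keep the cost, constraints, and zero drift of Example 4.1. Consider the open set of $g\in\mathcal G$ with $|g(t,x)-(1,0)|<1/4$ for $|x|\le3$. There is a best feasible measure of mass at most $2$. Its mass lies in $[4/5,4/3]$, so it is a nontrivial local minimizer. For every $g\in\mathcal G_0$ in this open set, it is a nonzero singular continuous measure.

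**Example 4.3.** Minimize $x_2(1)$ subject to $x(0)=0$, with $f=(-1,0)$, $\kappa>\max|w|$, and
$$g=\big(1,\ (\kappa+w_1\cos x_1+w_2\sin x_1)\sin^2x_1\big).$$
The rank condition holds everywhere. The cost is nonnegative, and Lebesgue measure gives cost zero. Hence the spanning condition in Theorem 4.1(ii) cannot simply be dropped.

## 5. Proof of Theorem 4.1

Extend $w$ to a two-sided Brownian motion. Almost surely, on $[-1,2]$, it is Hölder continuous of every order less than $1/2$, and

$$\omega(t,t')/|t-t'|\to\infty\quad\text{uniformly as }|t-t'|\to0.\tag{5.1}$$

For (5.1), note that three given consecutive increments of step $2^{-N}$ are all bounded by a fixed multiple of $2^{-N}$ with probability $O(2^{-3N/2})$, and apply the Borel–Cantelli lemma.

The *outgoing motions* of an interval $[t',t'']$ are
$$B^-(\tau)=w(t'-\tau)-w(t'),\qquad B^+(\tau)=w(t''+\tau)-w(t''),\qquad\tau\ge0.$$
They are independent Brownian motions.

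Let $B$ be a Brownian motion started at $0$, and let $T(r)$ be the first time at which $|B|=r$. The *stage at radius $r$* is the interval $[T(r),T(4r)]$. Fix a word $\mathbf a=(a_1,\dots,a_L)$ in the unit ball of a hyperplane, and numbers $\delta\in(0,1)$ and $\beta\in(0,1/2]$. For a unit vector $e$, define two events.

- $S(r,e)$: $\ e\cdot B>-\beta r$ throughout the stage.
- $Q(r)$: there are times $\tau_1\ge\dots\ge\tau_L$ in the stage and an orthogonal matrix $O$ with $|B(\tau_i)/r-Oa_i|<\delta$ for all $i$.

**Lemma 5.1.** *There are constants $c_0=c_0(d)$ and $c=c(\mathbf a,\delta)\in(0,1/2]$ such that, conditionally on the path up to $T(r)$, and for all $l\ge1$,*

$$\mathbb P\Big(\bigcap_{k=0}^{l-1}S(4^kr,e)\Big)\le c_04^{-l}(1+c_0\beta)^l.\tag{5.2}$$

*If $\beta\le\delta/2$, then also*

$$\mathbb P\Big(\bigcap_{k=0}^{l-1}\big(S(4^kr,e)\setminus Q(4^kr)\big)\Big)\le c_04^{-l}(1-c+c_0\beta)^l.\tag{5.3}$$

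*Proof.* By scaling, take $r=1$. Write $S=S(1,e)$, $Q=Q(1)$, $B'=B+\beta e$, and
$$Y_k=\big(e\cdot B(T(4^k))+\beta4^k\big)^+,\qquad Y'=e\cdot B'(T(4)).$$
We claim that, conditionally on the path up to $T(1)$,

$$\mathbb P(S)\le c_1Y_0,\qquad\mathbb E[Y';S]=Y_0,\qquad\mathbb E[Y';S\cap Q]\ge cY_0,\tag{5.4}$$

where $c_1=c_1(d)$ and the last inequality assumes $\beta\le\delta/2$. We may suppose that $Y_0>0$. The equality is optional stopping for the martingale $e\cdot B'$.

Let $z=B'(T(1))$, so that $|z|\le3/2$ and $e\cdot z=Y_0$. Consider the exit of $B'$ from the half-ball $\{|\zeta|<2,\ e\cdot\zeta>0\}$. By reflection, the exit density on the curved boundary is a constant multiple of
$$(4-|z|^2)\big(|z-\zeta|^{-d}-|z^*-\zeta|^{-d}\big),$$
where $z^*$ is the mirror image of $z$ in $e^\perp$. Since $|z^*-\zeta|^2-|z-\zeta|^2=4Y_0\,e\cdot\zeta$, this density is comparable to $Y_0\,e\cdot\zeta$, with constants depending only on $d$. The event $S$ forces an exit through the curved boundary, which gives the first inequality.

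Exit through the cap $\{|\zeta|=2,\ e\cdot\zeta\ge1\}$ has probability at least a constant times $Y_0$. Choose $O$ so that every $Oa_i$ lies in $e^\perp$. From any point of the cap, $B'$ has positive probability of doing the following.

1. It remains in $\{|\zeta|<3,\ e\cdot\zeta>0\}$ while it visits the open $\delta/2$-neighborhoods of $Oa_L,\dots,Oa_1$, in this order, and then approaches $2e$.
2. It then follows the segment from $2e$ to $6e$ within distance $1/2$.

By the support theorem and compactness of the cap, this probability has a positive lower bound depending only on $\mathbf a$ and $\delta$. On this event, $S$ and $Q$ occur and $Y'\ge1$. This proves (5.4).

On $S$ we have $Y_1=Y'+3\beta$. Hence
$$\mathbb E[Y_1;S\setminus Q]\le(1-c+3c_1\beta)Y_0.$$
Iterate this over the first $l-1$ stages, using scaling and the strong Markov property. At the last stage, bound the conditional probability by $c_14^{1-l}Y_{l-1}$. Since $Y_0\le2$, we get (5.3) with $c_0=16c_1$. The same argument without $Q$ gives (5.2). $\square$

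The factor $4^{-l}$ is critical. Two outgoing motions give $16^{-l}$, and there are $16^l$ time intervals at the corresponding scale. The gain in (5.3) tips this balance.

**Lemma 5.2.** *Almost every path $w$ is rich.*

*Proof.* Fix $J$. By Lemma 3.1, we can take $\mathbf a$ to be $J$-balanced in a hyperplane. Fix $\delta\in(0,1)$. We shall prove that, almost surely, at every $t\in[0,1]$ there is a tangent word which either

(A) is $J$-balanced in $\mathbb R^d$, or

(B) lies within $\delta$, letter by letter, of $O\mathbf a/5$ for some orthogonal $O$.

This suffices. Intersect the events over all $J$ and a sequence $\delta\to0$. If (A) fails for some $t$ and $J$, then closedness of the set of tangent words shows that some $O\mathbf a/5$ is itself tangent at $t$.

*Step 1: good blocks.* Choose $\beta\le\delta/2$ with $c_0\beta\le c/2$, and a finite $\beta/8$-net $\mathcal N$ in the unit sphere. Choose $l$ with $c_0|\mathcal N|(1-c/2)^l\le1/8$, and put $R=4^l$.

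*Block $k$* of $B$ is the interval $[T(R^{-k-1}),T(R^{-k})]$. It consists of $l$ stages. Call it *bad* if, for some $e\in\mathcal N$, the event $S(r,e)\setminus Q(r)$ occurs at each of these stages. Otherwise call it *good*. By (5.3), a block is bad with conditional probability at most $1/(8R)$, given the path before it.

Suppose that block $k$ is good and that $Q$ occurs at none of its stages. For each $e\in\mathcal N$, some stage, of radius $r\ge R^{-k-1}$, then contains a point $\zeta_e$ of the path with
$$e\cdot\zeta_e\le-\beta r,\qquad|\zeta_e|\le4r.$$
It follows that $e'\cdot\zeta_e\le-\beta r/2$ whenever $|e'-e|\le\beta/8$. List the points $R^k\zeta_e$ in order of decreasing time. They form a word of length $|\mathcal N|$ in the closed unit ball, whose convex hull contains the ball of radius $\beta/(2R)$ about $0$. The words with these properties form a compact set $\mathcal K$, and all are $1$-balanced in $\mathbb R^d$.

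*Step 2: many good blocks at every time.* Choose $\alpha\in(0,1/4)$ with $(8R)^{4\alpha}\le2$. Call $B$ *$N$-poor* if fewer than $4\alpha N$ of the blocks $0,\dots,N-1$ are good. This has probability at most
$$2^N(8R)^{-(1-4\alpha)N}\le(2R)^{-N}.$$
Divide $[0,1]$ into $R^{2N}$ equal intervals. With probability at least $1-4^{-N}$, none of them has two $N$-poor outgoing motions. Almost surely, this is the case for all large $N$. Likewise, $w(\tau)-w(0)$ and $w(1-\tau)-w(1)$ are almost surely not $N$-poor for large $N$.

Fix such a path and any $t\in[0,1]$. Up to exchanging left and right, we have $t<1$, and for infinitely many $N$ there is a $t_N\in[t,t+R^{-2N}]$ for which $B_N=w(t_N+\cdot)-w(t_N)$ is not $N$-poor. Let $A_N$ be the set of indices in $[\alpha N,(1-\alpha)N]$ of good blocks of $B_N$. Then $|A_N|\ge\alpha N$ for large $N$.

Write $T_N$ for the hitting times of $B_N$. By Hölder continuity and (5.1),

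$$\omega(t,t_N)=o(r),\qquad t_N+T_N(r)-t=o(r),\tag{5.5}$$

uniformly for $R^{-(1-\alpha)N-1}\le r\le R^{-\alpha N}$.

*Step 3: extraction of a word.* Suppose that, for infinitely many $N$, the event $Q(r_N)$ occurs at a stage of a block indexed by $A_N$. Take $\rho_N=5r_N$ and pass to a convergent subsequence. By (5.5), we obtain a tangent word satisfying (B).

Otherwise, for large $N$, every block indexed by $A_N$ supplies a word in $\mathcal K$. There is a $k_N\in A_N$ such that

$$|A_N\cap[k_N,k_N+m)|\ge\alpha m/2\qquad\text{for }m=1,\dots,N.\tag{5.6}$$

If there were not, then by repeatedly starting at the least uncovered element we could cover $A_N$ by disjoint integer intervals in $[0,2N)$, in each of which it has density less than $\alpha/2$. This would give $|A_N|<\alpha N$.

Pass to a diagonal subsequence along which, for each $i\ge0$, the statement $k_N+i\in A_N$ is eventually true or eventually false. The set $A$ of those $i$ for which it is eventually true is infinite, by (5.6). We may also assume that, for each $i\in A$, the word of block $k_N+i$ converges to some $\mathbf z^i\in\mathcal K$.

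Take $\rho_N=2R^{-k_N}$. By (5.5), every finite concatenation of the words $\frac12R^{-i}\mathbf z^i$, with $i\in A$ increasing, is tangent at $t$ from the right. Lemma 3.1 now gives (A). $\square$

Let $Z(w)$ be the set of $t\in(0,1)$ for which there is a unit vector $e$ with

$$\liminf_{\tau\to t}\ \frac{e\cdot(w(\tau)-w(t))}{\omega(t,\tau)}\ge0.\tag{5.7}$$

The next lemma is a variant of the known upper bound for cone points [9].

**Lemma 5.3.** *Almost surely, $Z(w)$ has Hausdorff dimension zero.*

*Proof.* Fix $\beta\in(0,1/2)$. For a unit vector $e$ and an integer $m$, let $Z_{e,m}$ be the set of $t\in(0,1)$ such that
$$e\cdot(w(\tau)-w(t))\ge-\beta\,\omega(t,\tau)/10\qquad\text{whenever }\omega(t,\tau)\le5\cdot4^{-m}.$$
These sets cover $Z(w)$, even if $e$ is restricted to a countable dense set.

Divide $[0,1]$ into $16^N$ equal intervals. For large $N$, the oscillation of $w$ on each is at most $(\beta/4)4^{-(1-\beta)N}$. Suppose that one of them meets $Z_{e,m}$, and let $r=4^{-k}$ with $m\le k\le(1-\beta)N$. During the stage at radius $r$, each outgoing motion satisfies
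$$e\cdot B^\pm\ge-\beta r/2-\beta r/4.$$
Thus both motions satisfy $S(r,e)$ at all these radii.

By (5.2) and independence, the expected number of intervals with this last property is $O(16^{\beta N}(1+c_0\beta)^{2N})$. Markov's inequality and the Borel–Cantelli lemma give, almost surely,
$$\dim Z_{e,m}\le\beta+\log_4(1+c_0\beta).$$
The same bound holds for $Z(w)$. Let $\beta\to0$ along a sequence. $\square$

Let $\mathcal W$ consist of the paths satisfying (5.1) and the conclusions of Lemmas 5.2 and 5.3. This set does not depend on the data of (P).

To prove (i), use (2.2) to choose points $(a_j,b_j)\in C$ of strictly lower cost which converge to $(\bar x(0),\bar x(1))$. Suppose that the rank condition held at both ends of an impulse. Proposition 3.1, applied to a constant sequence of systems, would then contradict local optimality.

To prove (ii), discard the atoms and the points $0,1$, which form a countable set. Let $t_0$ be a remaining point of $\operatorname{supp}\bar\mu$. Put
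$$\{s_0\}=\theta^{-1}(t_0),\qquad X=g(t_0,\cdot),\qquad\chi(s)=q(s)\cdot X(y(s)).$$
The functions $p$ and $\bar x$ are continuous at $t_0$, so (2.3) gives $\chi(s_0)=0$. Moreover,
$$\dot\chi=O(1)\dot\theta+q\cdot\big[DX(y)\,g(\theta,y)-g_x(\theta,y)X(y)\big]\dot\gamma.$$
The expression in brackets is $O(\omega(t_0,\theta)+|\theta-t_0|)$. For $t\to t_0$ and $s=\max\theta^{-1}(t)$, we deduce from (5.1) that
$$\chi(s)=O\big(|t-t_0|+|s-s_0|\,\omega(t_0,t)\big)=o(\omega(t_0,t)).$$
With $a=p(t_0)G(t_0,\bar x(t_0))$, inequality (2.3) now reads
$$0\ge p(t)\cdot g(t,\bar x(t))=a\cdot(w(t)-w(t_0))+o(\omega(t_0,t)).$$
If $a\ne0$, then (5.7) holds with $e=-a/|a|$, and so $t_0\in Z(w)$.

Finally, if $a=0$, then $\chi(s_0)=0$ shows that $p(t_0)$ annihilates $g_0$ as well as $G$. Under the spanning condition this is impossible. This proves (ii). The last assertion of the theorem follows because the support of a nonatomic measure has no isolated points. $\square$

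## 6. Proof of Theorem 4.2

*Absence of jumps.* By Lemma 5.2, we can fix a rich path $(A,b)$ in $\mathbb R^{n\times n}\times\mathbb R^n$. Let $\mathcal D$ consist of the elements of $\mathcal G$ of the form
$$g_0(t,x)+\epsilon(A(t)x+b(t)),$$
with $g_0\in\mathcal G$ smooth and $\epsilon>0$. This set is dense: mollify a given coefficient, multiply it by a number slightly less than one, and take $\epsilon$ small.

Let $\mathcal B_N$ be the set of $g\in\mathcal G$ for which some problem with $K_f\le N$ has a nontrivial local minimizer of radius $1/N$ satisfying
$$|\bar x(0)|\le N,\qquad\bar\mu([0,1])\le N,\qquad|\bar x(t^+)-\bar x(t^-)|\ge1/N\ \text{ for some }t.$$
We show that the closure of $\mathcal B_N$ does not meet $\mathcal D$. Each $\mathcal B_N$ is then nowhere dense, and (i) holds outside their union.

Suppose that $g_j\in\mathcal B_N$ and $g_j\to g\in\mathcal D$. Let $F_j,x_j,\mu_j,t_j$ be the associated drifts, trajectories, measures, and jump times. Along a subsequence, $(F_j,g_j)$ converges to a system $(F,g)$, and $x_j(0)$, $\mu_j$, $t_j$ converge. We may also assume that the intervals $\theta_j^{-1}(t_j)$ converge to an interval $[s',s'']$.

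By Lemma 2.1, $y_j\to y$ uniformly, where $y$ represents a trajectory $x$ of $(F,g)$ driven by $\mu=\lim\mu_j$. On $[s',s'']$ the function $\theta$ is constant, equal to $t_0=\lim t_j$, while $|y(s'')-y(s')|\ge1/N$. Hence $t_0$ is an atom of $\mu$, and its jump arc is a nonconstant integral curve of $g(t_0,\cdot)$. By Proposition 4.1(a), the rank condition holds at both ends of this arc.

By nontriviality, the $j$th constraint set contains a point $(a_j,b_j)$ within $1/j$ of $(x_j(0),x_j(1))$ and of strictly lower cost. For large $j$, Proposition 3.1 supplies a measure within $1/(2N)$ of $\mu$ which steers $(F_j,g_j)$ from $a_j$ to $b_j$. This contradicts the optimality of the $j$th process within radius $1/N$.

*Dimension of the support.* Let $\mathcal O_k$ be the set of $g\in\mathcal G$ for which there are a number $\delta\in(0,1/k)$ and finitely many open intervals $I_i$, with $\sum|I_i|^{1/k}<1/k$, such that

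$$\min_{t\notin\bigcup I_i,\ |x|\le k,\ |e|=1}\ \ \max_{|t'-t|\le\delta}\ e\cdot(g(t',x)-g(t,x))>\delta^{1/k}.\tag{6.1}$$

Here $t,t'\in[0,1]$. The set $\mathcal O_k$ is open.

It is also dense. Take a smooth $g_0\in\mathcal G$ and $\epsilon>0$. Choose very short disjoint intervals $I_i\subset(0,1)$, so that the $\delta$-neighborhood of each point of $[0,1]$ contains one of them. Let $b_0$ be continuous, bounded by $\epsilon$, and zero outside these intervals. On each $I_i$, let it take all the values $\pm\epsilon e_1,\dots,\pm\epsilon e_n$, where the $e_j$ are the coordinate vectors. For $g=g_0+b_0(t)$, the left side of (6.1) is at least $\epsilon/\sqrt n-O(\delta)$. This exceeds $\delta^{1/k}$ when $\delta$ is small.

Now let $g\in\bigcap_k\mathcal O_k$, and consider a nontrivial local minimizer with costate $p$. Let $\nu$ be the total variation measure of $(\bar x,p)$, and put
$$E=\{t\in(0,1):\ p(t)\cdot g(t,\bar x(t))=0\}.$$
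By (2.3), $\operatorname{supp}\bar\mu\subset\overline E\cup\{0,1\}$.

Take $k\ge\sup|\bar x|$, the corresponding $\delta$ and $I_i$, and a point $t\in E\setminus\bigcup I_i$. Apply (6.1) with $x=\bar x(t)$ and $e=p(t)/|p(t)|$. There is a $t'\in(0,1)$ with $|t'-t|\le\delta$ such that
$$
\begin{aligned}|p(t)|\,\delta^{1/k}&<p(t)\cdot g(t',\bar x(t))\\&\le p(t)\cdot g(t',\bar x(t))-p(t')\cdot g(t',\bar x(t'))\ \le\ c\,\nu([t-\delta,t+\delta]),\end{aligned}
$$
where $c$ is independent of $t$ and $k$. Since $|p|$ is bounded away from zero, a $3\delta$-separated subset of $E\setminus\bigcup I_i$ has at most $c'\delta^{-1/k}$ elements.

Thus, apart from $0$ and $1$, the support is covered by the closures of the $I_i$ and by at most $c'\delta^{-1/k}$ closed intervals of length $6\delta$. For any $\alpha>0$ and large $k$, the sum of the $\alpha$th powers of these lengths is at most
$$1/k+c'6^\alpha\delta^{\alpha-1/k},$$
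which tends to zero as $k\to\infty$. This proves (ii). The theorem holds with $\mathcal G_0=\bigcap_k\mathcal O_k\setminus\bigcup_N\overline{\mathcal B_N}$. $\square$

*Remark.* Theorem 4.2 also holds when $h$ and $C$ involve the total mass $\mu([0,1])$, as in minimum fuel problems. Adjoin a coordinate with $dx_0=\mu(dt)$, and read (2.2) for the enlarged state. The rank condition for $(1,g)$ follows from Proposition 4.1(a), because $X(x)$ was not needed there, so the first part of the proof is unchanged. In the second part, the switching function acquires a constant term $p_0$, which cancels in the estimate. The only new case is $p\equiv0$ with $p_0\ne0$, and then (2.3) forces $\bar\mu=0$.

## REFERENCES

[1] A. L. Allan and S. N. Cohen, *Pathwise stochastic control with applications to robust filtering*, arXiv:1902.05434.

[2] M. S. Aronna, M. Motta, and F. Rampazzo, *A higher-order maximum principle for impulsive optimal control problems*, SIAM J. Control Optim., 58 (2020), pp. 814–844.

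[3] B. Bonnard and I. Kupka, *Generic properties of singular trajectories*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 14 (1997), pp. 167–186.

[4] A. M. Bruckner and J. Haussermann, *Strong porosity features of typical continuous functions*, Acta Math. Hungar., 45 (1985), pp. 7–13.

[5] Y. Chitour, F. Jean, and E. Trélat, *Genericity results for singular curves*, J. Differential Geom., 73 (2006), pp. 45–73.

[6] M. Cranston, P. Hsu, and P. March, *Smoothness of the convex hull of planar Brownian motion*, Ann. Probab., 17 (1989), pp. 144–150.

[7] G. Dal Maso and F. Rampazzo, *On systems of ordinary differential equations with measures as controls*, Differential Integral Equations, 4 (1991), pp. 739–765.

[8] J. Diehl, P. K. Friz, and P. Gassiat, *Stochastic control with rough paths*, Appl. Math. Optim., 75 (2017), pp. 285–315.

[9] S. N. Evans, *On the Hausdorff dimension of Brownian cone points*, Math. Proc. Cambridge Philos. Soc., 98 (1985), pp. 343–353.

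[10] G. Fusco and M. Motta, *Impulsive optimal control problems with time delays in the drift term*, Math. Control Relat. Fields, 14 (2024), pp. 1306–1333.

[11] M. W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[12] A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim., 15 (1977), pp. 256–293.

[13] B. M. Miller and E. Ya. Rubinovich, *Impulsive Control in Continuous and Discrete-Continuous Systems*, Kluwer, New York, 2003.

[14] P. Mörters and Y. Peres, *Brownian Motion*, Cambridge University Press, Cambridge, 2010.

[15] M. Motta, M. Palladino, and F. Rampazzo, *Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology*, arXiv:2603.06427.

[16] L. W. Neustadt, *Optimization, a moment problem, and nonlinear programming*, J. SIAM Control Ser. A, 2 (1964), pp. 33–53.

[17] N. Pogodaev and M. Staritsyn, *Impulsive control of nonlocal transport equations*, arXiv:1908.00315.

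[18] G. N. Silva and R. B. Vinter, *Necessary conditions for optimal impulsive control problems*, SIAM J. Control Optim., 35 (1997), pp. 1829–1846.
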